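\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newcommand\calH{\mathcal{H}}
\newcommand\hH{\hat{\mathcal{H}}}
\newcommand\calS{\mathcal{S}}
\newcommand\calN{\mathcal{N}}
\newcommand\VV{\mathfrak{V}}

\title{Probably approximately correct learning\\
of Horn envelopes by greedy intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Borchmann, Hanika, and Obiedkov that a
strong approximation of the Horn envelope of any domain can be learnt from
implication queries in polynomial time. The known proof simulates an exact
learning algorithm and depends on its analysis. We instead fit a random sample
directly, by a greedy procedure that adds valid implications and never revises
them. The proof consists of one pigeonhole argument and one union bound.
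\end{abstract}

\section{Introduction}

Horn formulas are a standard example of a class that can be learnt efficiently
from queries: Angluin, Frazier, and Pitt \cite{AFP} identify them in
polynomial time with a membership and an equivalence oracle. Formal concept
analysis works with a different oracle, an expert who says whether a proposed
implication holds in some domain. The domain need not be Horn, and what is
learnt is its \emph{Horn envelope}, the strongest Horn theory true in it.
Attribute exploration \cite{GW} finds the envelope exactly, but may need
exponentially many questions.

Borchmann, Hanika, and Obiedkov \cite{BHO} showed that polynomial time is
enough if the result is only required to be \emph{probably approximately
correct} (PAC). This holds even in the strong sense that the learnt formula
must derive exactly the right consequences from most sets of variables. Their
proof is a reduction to \cite{AFP}, and its main difficulty lies in the
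analysis of the exact algorithm, which it cites.

In this note we obtain the same guarantee with a different algorithm, whose
analysis uses no result on exact learning. We draw a sample, close its members
under the implications found so far, and look at the smallest closures that are
still wrong. One pass of intersections through these sets gives the premise of
the next implication. This pass settles an implication of the unknown envelope,
once and for all, for the closures of that cardinality. The number of passes is
therefore bounded independently of the sample size, which is all that PAC
learning requires.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:earlier}
reviews the earlier proofs and says what we take from them. The algorithm and
the complete proof are in Section~\ref{sec:main}.

\section{Preliminaries}
\label{sec:prelim}

Let $\Phi$ be a set of $n$ propositional variables. We identify an assignment
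with the set of variables it makes true, and we treat the falsum $\bot$ as a
set properly containing $\Phi$. An \emph{implication} has the form $A \to B$,
where $A \subseteq \Phi$, and $B \subseteq \Phi$ or $B = \bot$. A set
$V \subseteq \Phi$ \emph{violates} it if $A \subseteq V$ and
$B \not\subseteq V$. A \emph{Horn sentence} $\calH$ is a set of implications,
and its \emph{models} are the subsets of $\Phi$ that violate none of them.

If the intersection of a nonempty family of sets violates an implication, then
so does some member of the family. Models are thus closed under intersection,
and we can define the \emph{closure} $\calH(X)$ of $X \subseteq \Phi$ as the
least model of $\calH$ containing $X$, or as $\bot$ if no model contains $X$.
It is computed in polynomial time by starting from $X$ and repeatedly adding
the conclusion of a violated implication. Passing to a sentence with fewer
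models can only enlarge closures.

A \emph{domain} is an arbitrary family $\VV \subseteq 2^\Phi$. A \emph{Horn
envelope} of $\VV$ is a Horn sentence $\hH$ whose models are exactly the
intersections of nonempty subfamilies of $\VV$. We fix one, for instance a
smallest one, and put $m = |\hH|$. The learner knows neither $\hH$ nor $m$. An
implication is \emph{valid} if no member of $\VV$, or equivalently no model of
$\hH$, violates it. Hence
\begin{equation}\label{eq:valid}
  A \to B \text{ is valid} \quad\Longleftrightarrow\quad B \subseteq \hH(A).
\end{equation}
An \emph{implication oracle} says whether a given implication is valid and, if
it is not, supplies a member of $\VV$ violating it. A \emph{restricted}
implication oracle only answers yes or no.

For a uniformly random $X \subseteq \Phi$, a Horn sentence $\calH$ is an
\emph{$\varepsilon$-strong Horn approximation} of $\VV$ \cite{Babin,BHO} if
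\[
  \Pr\bigl(\calH(X) \neq \hH(X)\bigr) \leq \varepsilon.
\]
It is an \emph{$\varepsilon$-Horn approximation} \cite{KKS,BHO} if $X$ is a
model of exactly one of $\calH$ and $\hH$ with probability at most
$\varepsilon$. The first property implies the second, since a subset of $\Phi$
is a model precisely when it equals its closure.

\section{Learning Horn Envelopes through Equivalence Queries}
\label{sec:earlier}

The algorithm of \cite{AFP} keeps an ordered list of non-models of the target,
which serve as premises. It intersects a new negative counterexample with the
first entry for which this gives a smaller non-model, and appends the
counterexample if there is no such entry. The difficulty is to bound the length
of the list while its entries keep changing. For this one proves, by induction
over the run, an invariant on all pairs of entries: an earlier entry never
contains the premise of a target implication violated by a later one. Arias and
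Balc\'azar \cite{AB} gave a simpler validation of this algorithm, and there are
related algorithms for entailment queries \cite{FP} and for closure queries
\cite{ABT}. The last of these has the simplest analysis we know of. It still
rests on an ordered list, the revision of premises, and an invariant on pairs.

In \cite{BHO}, the membership queries of \cite{AFP} are answered by implication
queries, and the equivalence queries are replaced by random tests, following
Angluin \cite{Angluin}. For strong approximation, a further step turns a wrong
closure into a positive or a negative counterexample. Yarullin and Obiedkov
\cite{YO} reduce the number of samples within the same scheme.

We keep several ideas from this work. Intersecting non-models, and charging the
result to a target implication that it violates, comes from \cite{AFP}. Using
only implications of the form $A \to \hH(A)$ appears in \cite{ABT} and as a
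variation in \cite{BHO}, where $\calH(X)$ is also used as a negative example.
Greedily generalizing a batch of examples into one rule at a time is familiar
from inductive logic programming \cite{MF}. Our probabilistic step is the
Occam's razor argument of Blumer et al.\ \cite{BEHW}, with the usual doubling
of an unknown size bound. What we have not found in the literature is
Algorithm~\ref{alg:fit} and the pigeonhole argument for
Theorem~\ref{thm:fit}, which replace the exact learner, its invariant, and the
simulation of its equivalence queries. No result mentioned in this section is
assumed below.

\section{Learning Horn Envelopes Directly from a Sample}
\label{sec:main}

\subsection{Computing Closures}

By (\ref{eq:valid}), we can compute $\hH(A)$ with at most $n+1$ restricted
queries. If $A \to \bot$ is valid, then $\hH(A) = \bot$. Otherwise, $\hH(A)$
consists of those $a \in \Phi$ for which $A \to \{a\}$ is valid. In particular,
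we can test whether $A$ is a model of $\hH$. The algorithms below access $\hH$
only in this way.

\subsection{Fitting a Sample}

Given a family $\calS \subseteq 2^\Phi$, we want a few valid implications that
produce the right closure of every member of $\calS$.
Algorithm~\ref{alg:fit} takes the smallest wrong closures and intersects them
one by one, in any order, skipping those that would turn the intersection into
a model of $\hH$. The resulting set is the next premise.

\begin{algorithm}[ht]
\caption{\textsc{Fit}($\calS$)}
\label{alg:fit}
\begin{algorithmic}[1]
\REQUIRE A family $\calS \subseteq 2^\Phi$ and a restricted implication oracle
  for $\VV$.
\ENSURE A set $\calH$ of valid implications with $\calH(X) = \hH(X)$ for all
  $X \in \calS$.
\STATE $\calH := \varnothing$
\WHILE{$\calH(X) \neq \hH(X)$ for some $X \in \calS$}
  \STATE $\calN :=$ the sets of least cardinality in
    $\{\calH(X) \mid X \in \calS,\ \calH(X) \neq \hH(X)\}$\label{line:least}
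  \STATE $A := \Phi$
  \FORALL{$Y \in \calN$}
    \IF{$A \cap Y$ is not a model of $\hH$}
      \STATE $A := A \cap Y$
    \ENDIF
  \ENDFOR
  \STATE $\calH := \calH \cup \{A \to \hH(A)\}$\label{line:add}
\ENDWHILE
\RETURN $\calH$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:fit}
For every $\calS \subseteq 2^\Phi$, Algorithm~\ref{alg:fit} stops after at most
$(n+1)m$ iterations of its while loop.
\end{theorem}

\begin{proof}
Implications are only added, and all of them are valid, so each closure
$\calH(X)$ can only grow and stays inside $\hH(X)$. A wrong closure therefore
satisfies $X \subseteq \calH(X) \subsetneq \hH(X)$, which makes it a model of
$\calH$ but not of $\hH$. In particular, the first test in the for loop
succeeds. Thus the set $A$ in line~\ref{line:add} is the intersection of a
nonempty subfamily of $\calN$, and it violates some $P \to Q$ in $\hH$. Choose
one such implication and label the iteration with $(s, P \to Q)$, where
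$s \in \{0, \dots, n\}$ is the cardinality of the members of $\calN$. There are
$(n+1)m$ labels, so it is enough to show that none occurs twice.

Suppose that an iteration and a later one both have the label $(s, P \to Q)$.
Let $\calH, \calN, A$ and $\calH', \calN', A'$ be their respective values just
before line~\ref{line:add}. Since $A'$ violates $P \to Q$, so does some wrong
closure $Y = \calH'(X)$ in $\calN'$. We have
$\calH(X) \subseteq Y \subsetneq \hH(X)$, so the closure of $X$ was also wrong
in the earlier iteration, and line~\ref{line:least} gives
$|\calH(X)| \geq s = |Y|$. Hence $Y = \calH(X) \in \calN$.

When the earlier iteration tested $Y$, the running intersection contained its
final value $A$, and hence $P$. Intersecting it with $Y$ gave a set containing
$P$ but not $Q$, so the test succeeded, and $A \subseteq Y$. But $Y$ is a model
of $\calH'$, which contains $A \to \hH(A)$. As $P \subseteq A$, we obtain
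\[
  Q \subseteq \hH(A) \subseteq Y,
\]
although $Y$ violates $P \to Q$. This is a contradiction.
\end{proof}

\subsection{Strong Approximations}

There are few short sentences, so one that fits a large random sample is
unlikely to be often wrong elsewhere. Since $m$ is unknown,
Algorithm~\ref{alg:pac} tries larger and larger bounds $k$ on the number of
implications.

\begin{algorithm}[ht]
\caption{\textsc{GreedyEnvelope}($\varepsilon$, $\delta$)}
\label{alg:pac}
\begin{algorithmic}[1]
\REQUIRE A restricted implication oracle for $\VV \subseteq 2^\Phi$ and
  $\varepsilon, \delta \in (0,1]$.
\ENSURE With probability at least $1-\delta$, an $\varepsilon$-strong Horn
  approximation of $\VV$.
\FOR{$k := 1, 2, 4, 8, \dots$}
  \STATE draw a sample $\calS$ of
    $\ell_k = \bigl\lceil \frac{1}{\varepsilon}
    \bigl((n+2)k + \ln\frac{1}{\delta}\bigr) \bigr\rceil$
    independent uniform subsets of $\Phi$
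  \STATE $\calH :=$ \textsc{Fit}($\calS$)
  \IF{$|\calH| \leq k$}
    \RETURN $\calH$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $\VV \subseteq 2^\Phi$ be any domain, let $\hH$ be a Horn envelope of
$\VV$, and let $\varepsilon, \delta \in (0,1]$. Using only restricted
implication queries, Algorithm~\ref{alg:pac} returns a set of valid
implications. With probability at least $1-\delta$, this set is an
$\varepsilon$-strong Horn approximation, and hence an $\varepsilon$-Horn
approximation, of $\VV$. Every run takes time polynomial in $|\Phi|$, $|\hH|$,
$1/\varepsilon$, and $\ln(1/\delta)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:fit}, the algorithm returns at the latest for the first
$k \geq (n+1)m$. It therefore draws polynomially many samples. Each call of
\textsc{Fit} makes at most $(n+1)m$ iterations, and each iteration computes
$O(\ell_k)$ closures. This gives the time bound.

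Call a sentence \emph{bad} if it is not an $\varepsilon$-strong Horn
approximation of $\VV$. A fixed bad sentence gives the right closures of
$\ell_k$ independent random sets with probability at most
$(1-\varepsilon)^{\ell_k} \leq \delta e^{-(n+2)k}$. A sentence returned at
stage $k$ consists of at most $k$ implications $A \to \hH(A)$ and is determined
by their premises. It thus belongs to a fixed collection of at most
$(2^n+1)^k \leq 2^{(n+1)k}$ sentences, and it gives the right closures on the
sample of that stage. By the union bound, the probability of returning a bad
sentence is at most
\[
  \sum_{k \geq 1} 2^{(n+1)k} \, \delta e^{-(n+2)k}
  \leq \delta \sum_{k \geq 1} 2^{-k} = \delta. \qedhere
\]
\end{proof}

Theorem~\ref{thm:main} gives all the guarantees that Theorems~2 and~4 of
\cite{BHO} state for the algorithms of that paper. It needs no counterexamples
from the oracle, even for strong approximation.

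\subsection{Variations and Costs}

The proof does not use the uniformity of the sample. Theorem~\ref{thm:main}
therefore holds for any distribution on $2^\Phi$ from which the learner can
draw, if the error is measured in the same distribution.

For an $\varepsilon$-Horn approximation, cardinalities can be ignored. Let
$\calN$ consist of all members of $\calS$ that are models of $\calH$ but not of
$\hH$, and iterate while it is nonempty. Then $\calN' \subseteq \calN$ holds
automatically in the proof of Theorem~\ref{thm:fit}, so $P \to Q$ alone serves
as the label. The result has at most $m$ implications and the same models as
$\hH$ within $\calS$, and the same union bound applies.

For strong approximation, the shorter proof costs a factor of order $n$ in the
polynomial bounds. We bound the output by $(n+1)m$ implications, whereas the
hypotheses in \cite{BHO} have at most $m$. For fixed $\delta$ and
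$n, m \geq 1$, Algorithm~\ref{alg:pac} draws $O(n^2m/\varepsilon)$ sets and
asks $O(n^2m)$ queries per set. This makes $O(n^4m^2/\varepsilon)$ queries,
against the $O(n^3m^2/\varepsilon)$ that follow from the analysis in
\cite{BHO}.

\section{Conclusion}

The PAC learnability of Horn envelopes from implication queries can be proved
without exact learning. Greedy intersection reproduces the closures of any
sample with at most $(n+1)m$ valid implications, and counting does the rest.
It would be interesting to know whether an equally direct procedure can do this
with only $m$ implications.

\begin{thebibliography}{99}

\bibitem{Angluin}
D.~Angluin, Queries and concept learning, Machine Learning 2 (1988) 319--342.

\bibitem{AFP}
D.~Angluin, M.~Frazier, L.~Pitt, Learning conjunctions of Horn clauses, Machine
Learning 9 (1992) 147--164.

\bibitem{AB}
M.~Arias, J.~L.~Balc\'azar, Construction and learnability of canonical Horn
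formulas, Machine Learning 85 (2011) 273--297.

\bibitem{ABT}
M.~Arias, J.~L.~Balc\'azar, C.~T\^{\i}rn\u{a}uc\u{a}, Learning definite Horn
formulas from closure queries, Theoretical Computer Science 658 (2017)
346--356.

\bibitem{Babin}
M.~A.~Babin, Ph.D. thesis, Higher School of Economics, Moscow, 2012, as cited
in \cite{BHO}.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~K.~Warmuth, Occam's razor,
Information Processing Letters 24 (1987) 377--380.

\bibitem{BHO}
D.~Borchmann, T.~Hanika, S.~Obiedkov, Probably approximately correct learning
of Horn envelopes from queries, Discrete Applied Mathematics 273 (2020) 30--42.
Theorem numbers refer to arXiv:1807.06149.

\bibitem{FP}
M.~Frazier, L.~Pitt, Learning from entailment: an application to propositional
Horn sentences, in: Proc.\ 10th International Conference on Machine Learning,
1993, pp.~120--127.

\bibitem{GW}
B.~Ganter, R.~Wille, Formal Concept Analysis: Mathematical Foundations,
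Springer, 1999.

\bibitem{KKS}
H.~Kautz, M.~Kearns, B.~Selman, Horn approximations of empirical data,
Artificial Intelligence 74 (1995) 129--145.

\bibitem{MF}
S.~Muggleton, C.~Feng, Efficient induction of logic programs, in: Proc.\ 1st
Conference on Algorithmic Learning Theory, 1990, pp.~368--381.

\bibitem{YO}
R.~Yarullin, S.~Obiedkov, From equivalence queries to PAC learning: the case of
implication theories, International Journal of Approximate Reasoning 127 (2020)
1--16.

\end{thebibliography}

\end{document}
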